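# The Price of Smoothing Every Step in Stochastic Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing transformation of Pacchiano et al. (2020) turns a bandit algorithm with cumulative regret $U(t)$ into one whose instantaneous regret is of order $U(t)/t$ on every second step. We ask what can be guaranteed on *every* step, and determine the answer up to logarithmic factors. For $U(t)=dt^\alpha$ with $\alpha\in[1/2,1)$ it is $(U(t)/t)^{1/(2-\alpha)}$. In particular, there is a class of Bernoulli bandits with $\widetilde O(\sqrt t)$ regret on which no algorithm keeps its instantaneous regret at $O(t^{-\kappa})$ for any $\kappa>1/3$, even with probability $1/2$. The loss is governed by the breadth $C$ of the base algorithm, roughly the number of different actions it would use in a typical context. With regret $d\sqrt t$, only logarithmic factors are lost up to $C=d^2$. From there to $C=(dt)^{2/3}$, the optimal rate is $\sqrt d\,C^{1/4}/\sqrt t$. One black-box wrapper attains all these rates.

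## 1 Introduction

A regret bound controls the average quality of the policies that an algorithm deploys. It allows any one of them to be very bad. This matters when each round is a patient or a customer. It also matters in model selection, where a meta-algorithm may pause a base algorithm on a bad policy.

Pacchiano et al. [PPA+20] address the second difficulty by *smoothing*. They alternate a step of the base algorithm with a step that replays a uniformly chosen past policy. The replay steps have small instantaneous regret. However, all learning takes place on the other steps, which have no such guarantee. This suggests a question about bandit problems themselves:

> If a problem can be learned with regret $U(t)$, can it be learned while every deployed policy is roughly $U(t)/t$-optimal?

**Earlier work.** Liu et al. [LLWY24] introduced uniform last-iterate guarantees, which bound the suboptimality in all rounds with high probability. They obtain $\widetilde O(t^{-1/2})$ rates for multi-armed bandits, linear bandits and tabular MDPs. Hait et al. [HLLZ26, Proposition A.1] prove such a rate for the sampling distributions of FALCON with finitely many arms. Liu et al. also show that certain optimistic algorithms miss this rate, on problems where elimination algorithms attain it. We know of no earlier bandit class with $\widetilde O(\sqrt t)$ regret on which *all* algorithms miss it.

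Fiegel et al. [FMK+25] separate last-iterate from average rates for uncoupled players in zero-sum games. There, the convergence of one player deprives the other of information. They also give a generic conversion that advances the base algorithm with a vanishing probability, as $\epsilon$-greedy does. In our setting that idea yields the rate $t^{-1/3}$, and we do not claim this upper bound as new. Our main result is that it cannot be improved.

**Contributions.**

- **A tight lower bound.** We show that $\sqrt t$ regret implies an every-step rate of $t^{-1/3}$ and no better, and we find the exponent for all slower polynomial rates. The bound applies to all algorithms, including randomized ones that know the class. It uses no contexts and only Bernoulli rewards.
- **The dependence on breadth.** We give matching upper and lower bounds that interpolate between $t^{-1/2}$ and $t^{-1/3}$.
- **A cost in cumulative regret.** Keeping the instantaneous regret below $p$ can raise the cumulative regret from $\widetilde O(\sqrt T)$ to $\widetilde\Omega(\sqrt{T/p})$.
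- **A black-box wrapper.** Without any tuning, our wrapper gives the rate $\widetilde O(U(t)/t+\sqrt{K/t})$ when there are $K$ actions per context.

The wrapper uses several known tools. Checking a policy off-policy before deploying it appears in [TTG15, JMR20]. Our estimator combines multiple importance sampling [VG95] with implicit exploration [KNVM14, Neu15]. Breadth is the expert-disagreement parameter of [MS09], and we use it through a potential argument like the one for coverability in [XFB+23].

## 2 Problem Statement

In round $t$ the learner chooses a policy $\pi_t$, using its history and private randomness. A context $x_t$ is then drawn independently from a fixed distribution. The learner plays $a_t\sim\pi_t(\cdot|x_t)$ and observes a reward $r_t\in[0,1]$. The law of $r_t$ depends only on $(x_t,a_t)$ and has mean $f(x_t,a_t)$. Action sets may be infinite, but each $\pi_t(\cdot|x)$ has countable support.

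Write $V(\pi)=\mathbb E_x\sum_a\pi(a|x)f(x,a)$ and $\Delta(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$. The notations $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

**Definition 2.1 (Boundedness).** An algorithm is $(U,\delta,T)$-bounded if, with probability at least $1-\delta$, we have $\sum_{l\le t}\Delta(\pi_l)\le U(t)$ for all $t\le T$.

The definition in [PPA+20] uses the realized contexts. By Azuma's inequality the two sums differ by $O(\sqrt{t\log(t/\delta)})$.

**Definition 2.2 (Envelope).** A deterministic sequence $\gamma_1,\dots,\gamma_T\ge0$ is a $\delta$-envelope of an algorithm if, with probability at least $1-\delta$, we have $\Delta(\pi_t)\le\gamma_t$ for all $t\le T$.

Either property holds *on a class* if it holds in each environment of the class. An envelope allows randomized policies and need not be monotone. A uniform last-iterate guarantee for the arms played is the special case in which $\pi_t$ is a point mass, so our lower bounds cover it.

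**Definition 2.3 (Breadth).** The breadth of the policies $\pi_1,\dots,\pi_s$ is
$$C_s=\mathbb E_x\sum_a\max_{j\le s}\pi_j(a|x).$$
An algorithm has breadth at most $C$ if $C_s\le C$ always holds.

We have $1\le C_s\le s$. Moreover, $C_s$ is at most the number of distinct policies used, and at most $K$ if every context offers at most $K$ actions.

### Original smoothing

Let $\bar\pi_s=\frac1s\sum_{j\le s}\pi_j$ be the replay policy of a base algorithm $\mathcal B$. The transformation of [PPA+20] alternates between $\pi_s$ and $\bar\pi_s$. Boundedness gives $\Delta(\bar\pi_s)\le U(s)/s$, while $\Delta(\pi_s)$ may be of constant order.

## 3 The Certified Smoothing Algorithm

The wrapper computes a lower confidence bound, or *certificate*, for each policy that $\mathcal B$ proposes. If the certificate is poor, it dilutes that policy with the best certified one. Certificates are computed from a log that is never shown to $\mathcal B$.

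When $\mathcal B$ proposes $\pi_s$, the log holds one observation $(x_j,a_j,r_j)$ from each $\pi_j$ with $j<s$. Let $Q_s(x,a)=\sum_{j<s}\pi_j(a|x)$ and $\ell_s=\log(8s^3/\delta)$, and define
$$\widehat V_{s,\lambda}=\sum_{j<s}\frac{\pi_s(a_j|x_j)\,r_j}{\lambda\pi_s(a_j|x_j)+Q_s(x_j,a_j)}.$$
The certificate $L_s$ is the maximum of $\widehat V_{s,\lambda}-\ell_s/\lambda$ over $\lambda\in\{k\sqrt{\ell_s}:k=1,\dots,s\}$, clipped to $[0,1]$.

**Algorithm 1: Certified Smoothing**

*Input:* base algorithm $\mathcal B$, confidence $\delta\in(0,1)$, and a fixed nondecreasing sequence $\rho_s\ge1$.

For states $s=1,2,\dots$:

1. Receive $\pi_s$ from $\mathcal B$, compute $L_s$, and choose $i\in\arg\max_{j\le s}L_j$.
2. Set $g_s=L_i-L_s$ and $G_s=1+\sum_{j\le s}(L_i-L_j)$. Set $p_s=\min\{1,G_s/(sg_s)\}$, with $p_s=1$ if $g_s=0$.
3. In each round, deploy the following policy by drawing one of its three components:
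$$\widetilde\pi_s=\Big(1-\frac1{\rho_s}\Big)\bar\pi_s+\frac{1-p_s}{\rho_s}\,\pi_i+\frac{p_s}{\rho_s}\,\pi_s .$$
4. Leave the state once the third component has been drawn twice. Give the first of these two observations to $\mathcal B$ and add the second to the log.

The factor $\rho_s$ slows the base algorithm down. It is needed only when the breadth is large.

**Theorem 3.1 (informal version of Corollaries 4.4 and 5.6).** *Up to logarithmic factors, the envelopes that can be guaranteed are as follows.*

| Base algorithm | Envelope at round $t$ | Status |
|---|---|---|
| Regret $U(t)=dt^\alpha$, $\frac12\le\alpha<1$ | $(U(t)/t)^{1/(2-\alpha)}$ | optimal |
| Regret $d\sqrt t$, breadth $C\in[d^2,(dt)^{2/3}]$ | $\sqrt d\,C^{1/4}/\sqrt t$ | optimal |
| Regret $U$ and breadth $C$, both unknown | $U(t)/t+\sqrt{C/t}$ | upper bound |

## 4 Regret Analysis

Components are drawn independently of contexts and rewards, and $\mathcal B$ sees only its own observations. We may therefore generate a run in three stages:

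1. Run $\mathcal B$ alone to produce $\pi_1,\pi_2,\dots$.
2. Given these policies, draw the log entries independently.
3. Given both, draw the waiting times. State $s$ has two independent geometric waiting times, each with mean $\rho_s/p_s$.

Define
$$\psi_s=\mathbb E_x\sum_{a:\pi_s(a|x)>0}\frac{\pi_s(a|x)^2}{Q_{s+1}(x,a)}.$$
Then $\psi_s\le1$, and $\psi_s\ge1/s$ by Cauchy–Schwarz.

**Lemma 4.1.** *With probability at least $1-\delta/2$, we have $0\le V(\pi_s)-L_s\le5\sqrt{\ell_s\psi_s}$ for all $s$. In addition, $\sum_{j\le s}\psi_j\le C_s(1+\log s)$.*

*Proof.* Condition on the policies and fix $s$ and $\lambda$. The summands $Y_j$ of $\widehat V_{s,\lambda}$ are independent and lie in $[0,1/\lambda]$. Put $b=\mathbb E_x\sum_a\pi_s^2f/(\lambda\pi_s+Q_s)$. Since $\lambda\ge1$, we have $b\le\psi_s$. Direct computation gives
$$\sum_j\mathbb EY_j=V(\pi_s)-\lambda b,\qquad\sum_j\mathbb EY_j^2\le b.$$
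Apply Chernoff's bound to $\pm\lambda\widehat V_{s,\lambda}$, using $e^y\le1+y+y^2$ for $y\le1$. With probability at least $1-2e^{-\ell_s}$,
$$V(\pi_s)-2\lambda\psi_s-2\ell_s/\lambda\ \le\ \widehat V_{s,\lambda}-\ell_s/\lambda\ \le\ V(\pi_s).$$
A union bound over $s$ and $\lambda$ costs $\sum_s\delta/(4s^2)\le\delta/2$. The choice $k=\lceil\psi_s^{-1/2}\rceil\le s$ has $k\sqrt{\psi_s}\in[1,2]$, which gives the first claim.

For the second, fix $(x,a)$ with $y^*=\max_{j\le s}\pi_j(a|x)>0$, and let $y_j=\pi_j(a|x)/y^*\in[0,1]$. Omitting zero terms,
$$\sum_{j\le s}\frac{y_j^2}{y_1+\dots+y_j}\le\sum_{j\le s}\frac{y_j}{\max(1,y_1+\dots+y_j)}\le\int_0^s\frac{dy}{\max(1,y)}=1+\log s.$$
Multiply by $y^*$, sum over $a$ and average over $x$. ∎

**Lemma 4.2.** *With probability at least $1-\delta/2$, for every $s$ the first $s$ states last at most $6\rho_ss\ell_s$ rounds in total.*

*Proof.* We have $g_1=0$, $G_1=1$ and $G_{j-1}+g_j\le G_j\le j$. Hence $g_j/G_j\le\log(G_j/G_{j-1})$ for $j\ge2$. Since $1/p_j=\max(1,jg_j/G_j)$, it follows that $1/p_j\le j$ and
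$$\sum_{j\le s}1/p_j\le s(1+\log s)\le s\ell_s.$$
The duration is thus a sum of conditionally independent geometric variables. Each has mean at most $\rho_ss$, and the means sum to at most $2\rho_ss\ell_s$.

A geometric variable $X$ with mean $\mu$ satisfies $\mathbb Ee^{\eta X}\le(1-\eta\mu)^{-1}\le e^{2\eta\mu}$ when $0\le\eta\mu\le1/2$. Taking $\eta=1/(2\rho_ss)$ bounds the failure probability for a given $s$ by $e^{-\ell_s}$. Sum over $s$. ∎

**Theorem 4.3.** *For every base algorithm, with probability at least $1-\delta$, the following holds in all rounds $t$. The current state $s$ satisfies $s\le t\le6\rho_ss\ell_t$, and*
$$V(\widetilde\pi_s)\ \ge\ \frac1s\sum_{j\le s}V(\pi_j)-\frac{6\ell_t}{\rho_s}\sqrt{\frac{C_s}s}.$$

*Proof.* The bounds on $t$ follow from Lemma 4.2. On the event of Lemma 4.1,
$$(1-p_s)V(\pi_i)+p_sV(\pi_s)\ge L_i-p_sg_s\ge L_i-\frac{G_s}s=\frac1s\Big(\sum_{j\le s}L_j-1\Big).$$
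That lemma and Cauchy–Schwarz also give $1+\sum_{j\le s}(V(\pi_j)-L_j)\le6\ell_s\sqrt{sC_s}$. Mixing with $\bar\pi_s$ divides this loss by $\rho_s$. ∎

**Corollary 4.4.** *Let $\mathcal B$ be $(U,\delta,T)$-bounded, with $U$ nondecreasing, and have breadth at most $C\le\infty$. Algorithm 1 has the following $2\delta$-envelopes.*

*(a) If $U(t)=dt^\alpha$ with $\alpha\in[1/2,1)$ and $\rho_s=\max(1,s^{1-\alpha}/d)$, then $\gamma_t=\widetilde O\big((U(t)/t)^{1/(2-\alpha)}\big)$.*

*(b) If $U(t)=d\sqrt t$ and $\rho_s=\max(1,\sqrt{\min(C,s)}/d)$, then*
$$\gamma_t=\widetilde O\left(\frac{d+\sqrt d\,\min(C,(dt)^{2/3})^{1/4}}{\sqrt t}\right).$$

*(c) If $\rho_s=1$, then $\gamma_t=6\ell_tU(t)/t+15\ell_t^{3/2}\sqrt{C/t}$.*

*Proof.* Let $t'=t/(6\ell_t)$, so that $\rho_ss\ge t'$. Part (c) follows directly from Theorem 4.3. In (a) and (b), the choice of $\rho_s$ and the bound $C_s\le\min(C,s)$ give $\Delta(\widetilde\pi_s)\le7\ell_tU(s)/s$.

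In (a), $s\ge\min(t',(dt')^{1/(2-\alpha)})$. Hence $U(s)/s\le\max(y,y^{1/(2-\alpha)})$ for $y=U(t')/t'$. The second term dominates when $y\le1$, and the claim is trivial otherwise.

In (b), either $s\ge t'$ or $s\ge\max(dt'/\sqrt C,(dt')^{2/3})$. Substitute into $d/\sqrt s$. ∎

## 5 Lower Bound

Throughout this section $T\ge2$ and $\Lambda=c_0\log T$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 5.1.** *Let $m$ be a power of two, let $q\ge\Lambda^6$ be odd, and suppose $n=mq\le T$. Put $\Gamma=m\sqrt q/\Lambda^4$ and suppose that*
$$\Lambda/\sqrt n\le\epsilon\le\Gamma/T.$$
*There is a finite class $\mathcal F$ of Bernoulli bandits, without contexts and with means in $[1/4,3/4]$, that has the following properties.*

1. *A deterministic algorithm of breadth at most $m+1$ is $(U,T^{-2},\infty)$-bounded on $\mathcal F$, where $U(t)=4\epsilon\min(t,n)+\Lambda\sqrt t$.*
2. *Every $\frac12$-envelope on $\mathcal F$, of any algorithm, satisfies $\sum_{t\le T}\gamma_t\ge\frac25\epsilon T$.*
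3. *If such an envelope has $\sum_{t\le T}\gamma_t\le\Gamma$, then the algorithm's expected regret at time $T$ is at least $\frac25\epsilon T$ for some $f\in\mathcal F$.*

To find an optimal arm in this class, a learner must collect many weak signals along one path of a tree. Each new stretch of the path may contain a trap. Traps are rare, so they add little cumulative regret. A learner with an envelope, however, has to enter almost every stretch slowly. The main difficulty is to show that exploring ahead, on many branches and at many scales, does not help.

### The construction

Let $\beta=\epsilon\sqrt q$. The assumptions give $\beta\le\Lambda^{-4}\le1/8$ and $\beta^2m\ge\Lambda^2$.

**Arms and signs.** The arms are the $\pm1$ strings of length at most $m$. Strings of length $m$ are *leaves*, and the others are *inner nodes*. Write $z_{\le h}$ for the prefix of $z$ of length $h$. Each inner node $v$ has an independent uniform sign $\sigma_v$. The score of a leaf is
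$$S(z)=\sum_{h=0}^{m-1}z_{h+1}\,\sigma_{z_{\le h}}.$$
A leaf is *good* if $S(z)\ge\beta m/2$. The leaf that follows the signs has score $m$, so a good leaf exists.

**Cells and traps.** Let $0\le j\le\log_2m$, and let $v$ be an inner node whose length is a multiple of $2^j$. The *cell* of order $j$ with top $v$ consists of the strings that have prefix $v$ and length less than $|v|+2^j$. The cells of each order partition the inner nodes.

A *site* is a pair $(c,k)$, where $c$ is a cell and $k$ is an integer with $\mathrm{order}(c)\le k\le\lceil\log_2T\rceil$. Each site is *active* with probability $\beta$, independently of the signs and the other sites. Define
$$\theta_k=\frac{2^{-k}}{32\sqrt q},\qquad w(v)=\sum_{(c,k)\text{ active},\ v\in c}\theta_k .$$
Then $w(v)\le\sum_{k\ge0}(k+1)\theta_k=1/(8\sqrt q)$.

**Rewards.** The mean rewards are
$$f(a)=\begin{cases}\frac12+\epsilon\sigma_a-w(a)&\text{if $a$ is an inner node},\\[2pt] \frac12+2\epsilon&\text{if $a$ is a good leaf},\\[2pt] \frac12&\text{otherwise.}\end{cases}$$
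They lie in $[1/4,3/4]$. Good leaves are optimal, and every other arm has gap at least $\epsilon$. We call this distribution over $f$ the prior.

**The base algorithm.** Start at the empty string. Play the current node $q$ times. Append $+1$ if most of the rewards were $1$, and append $-1$ otherwise. On reaching a leaf, play it forever.

Let $\mathcal F$ be the set of $f$ in the support of the prior for which this algorithm satisfies part 1.

**Lemma 5.2.** *The class $\mathcal F$ has prior probability at least $1/2$.*

The proof is in Appendix A.

### The blank run

Fix a learner and a sequence $\gamma$ with $\sum_{t\le T}\gamma_t\le\Gamma$. Draw $f$ from the prior, but run the learner for $T$ rounds with the mean of every leaf replaced by $1/2$. Call this the *blank run*. It can be coupled with the true run so that the two agree up to and including the first choice of a good leaf.

Let $\mathcal G_i$ be generated by the status of all sites, the learner's private randomness, and $a_1,r_1,\dots,r_{i-1},a_i$. In the blank run the likelihood factorizes over nodes, so the signs are independent given $\mathcal G_i$. Let $M_i(v)=\mathbb E[\sigma_v\mid\mathcal G_i]$. It starts at $0$ and changes only when $v$ is played. When $a_i$ is an inner node, put
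$$D_i=M_{i+1}(a_i)-M_i(a_i),\qquad\xi_i=\frac{r_i-f(a_i)}{f(a_i)(1-f(a_i))}\in[-4,4].$$
A *play of a cell* is a play of any of its arms, and $\pi_i(c)$ is the probability that $\pi_i$ gives to the cell $c$.

**Lemma 5.3.** *There is an event $\mathcal E$ of probability at least $1-5T^4e^{-\Lambda}$ on which the following hold for all $u\le u'\le T$. In (E1) and (E3), $N$ is the number of terms in the sum.*

- **(E1)** *If a cell $c$ is first played in round $u$, then $\sum_{i\le u':\,a_i\in c}\xi_i\le4\sqrt{2\Lambda N}$.*
- **(E2)** *Such a cell is played at most $2\sum_{u<i\le u'}\pi_i(c)+\Lambda$ times in rounds $(u,u']$.*
- **(E3)** *Let $y$ be a nonempty arm whose first $|y|-1$ letters form a prefix of $a_u$, and let $0\le h<|y|$. Sum $y_{|a_i|+1}D_i$ over the rounds $i\in[u,u')$ in which $a_i$ is a proper prefix of $y$ of length at least $h$. This sum is at most $4\epsilon\sqrt{2\Lambda N}$.*
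- **(E4)** *If $a_u$ is a leaf, then $S(a_u)\le\mathbb E[S(a_u)\mid\mathcal G_u]+\sqrt{2\Lambda m}$.*

The proof is also in Appendix A. The union bound is polynomial in $T$ because every cell or string involved is identified by an arm that the learner has played.

### Few sites can be entered quickly

Let $\nu_k=4^kq/\Lambda^4$. Then
$$\nu_k\ge\Lambda^2,\qquad\theta_k\sqrt{\nu_k}=\frac1{32\Lambda^2}.\tag{1}$$
A site $(c,k)$ is *exposed* in round $t$ if $c$ was played at most $\nu_k$ times before that round and $\theta_k\pi_t(c)>\gamma_t$. If an active site is exposed in round $t$, then $\Delta(\pi_t)>\gamma_t$, where gaps are measured in the true environment $f$.

List the exposed sites by their first round of exposure, breaking ties in a fixed order. Let $Z$ be the number of sites that precede the first active one. If none is active, let $Z$ be the length of the list.

**Lemma 5.4.** $\mathbb E[Z\mathbf 1_{\mathcal E}]\le2/\beta$.

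*Proof.* Consider a site $\omega=(c,k)$ and the history before its first exposure. Let $W_\omega$ be the likelihood of this history with $\omega$ active, divided by its likelihood with $\omega$ inactive. The signs, the other sites and the private randomness are held fixed.

Let $F_\omega$ be the event that $\omega$ is exposed, that no earlier site in the list is active, and that $W_\omega\ge1/2$. Given the variables held fixed, this event is determined by the stopped history. A change of measure gives
$$\mathbb P(F_\omega,\ \omega\text{ active})\ge\frac\beta2\,\mathbb P(F_\omega,\ \omega\text{ inactive}).$$
The events on the left are disjoint, since each makes $\omega$ the first active site in the list. Therefore
$$\sum_\omega\mathbb P(F_\omega,\ \omega\text{ inactive})\le2/\beta.$$

It remains to check that, on $\mathcal E$, every inactive exposed site has $W_\omega\ge1/2$. For such a site, $W_\omega=\prod_i(1-\theta_k\xi_i)$, where the product runs over at most $\nu_k$ plays of $c$. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with (E1) and (1):
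$$\log W_\omega\ge-4\theta_k\sqrt{2\Lambda\nu_k}-16\theta_k^2\nu_k\ge-\log2.\qquad∎$$

### Slow entry prevents a high score

**Lemma 5.5.** *Suppose that $\mathcal E$ holds, that a leaf $z$ is first played in round $t\le T$, and that at most $\Lambda/\beta$ sites are exposed up to round $t$. Then $z$ is not good.*

*Proof.* Let $t_h$ be the first round in which an arm with prefix $z_{\le h}$ is played, so that $t_0\le\dots\le t_m=t$. For a dyadic interval of depths $I=[h,h')\subseteq[0,m)$, let $c_I$ be the cell with top $z_{\le h}$ and order $\log_2|I|$. Let $N_I$ count the plays of $c_I$ before round $t_{h'}$. All of these plays occur in the window $[t_h,t_{h'})$. Distinct intervals of the same length have disjoint windows.

*Step 1: decomposing the score.* Let $X_I$ be the sum of $z_{|a_i|+1}D_i$ over the rounds $i<t_{h'}$ in which $a_i$ is a prefix of $z$ with length in $I$. Then
$$X_{[0,m)}=\mathbb E[S(a_t)\mid\mathcal G_t].$$

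If $|I|=1$, apply (E3) with $u=t_h$ and $y=z_{\le h+1}$. This gives $X_I\le4\epsilon\sqrt{2\Lambda N_I}$.

If $|I|>1$, let $b$ be its midpoint. The difference $X_I-X_{[h,b)}-X_{[b,h')}$ is the sum over the plays of prefixes of $z$ with length in $[h,b)$ during rounds $[t_b,t_{h'})$. It has at most $N_I$ terms. By (E3) with $u=t_b$ and $y=z_{\le b}$, it is also at most $4\epsilon\sqrt{2\Lambda N_I}$.

Summing over the dyadic intervals gives
$$X_{[0,m)}\le4\epsilon\sqrt{2\Lambda}\sum_I\sqrt{N_I}.\tag{2}$$

*Step 2: bounding one scale.* Fix $j$ and divide the intervals of length $2^j$ into three groups.

First take those with $N_I\le\nu_j$. Their contribution to the sum in (2) is at most $(m/2^j)\sqrt{\nu_j}=\Lambda^2\Gamma$.

Of the rest, take those for which some site $(c_I,k)$ is exposed by round $t$. There are at most $\Lambda/\beta$ of them, and their counts $N_I$ sum to at most $T$. We have $T\le\Gamma/\epsilon$ and $\epsilon\beta=\beta^2/\sqrt q\ge1/(\Lambda^2\Gamma)$. By Cauchy–Schwarz, their contribution is at most
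$$\sqrt{T\Lambda/\beta}\le\Lambda^{3/2}\Gamma\le\Lambda^2\Gamma.$$

For each remaining interval, choose $k\ge j$ with $\nu_k<N_I\le4\nu_k$. Since $N_I\le T$, the pair $(c_I,k)$ is a site. Let $u$ and $u'$ be the rounds of the first and the $(\lfloor\nu_k\rfloor+1)$-th play of $c_I$. Both lie in the window of $I$. The site has not been exposed, so $\pi_i(c_I)\le\gamma_i/\theta_k$ for all $i\le u'$.

Let $\Gamma_I$ be the sum of $\gamma_i$ over the window. By (E2) and (1),
$$\nu_k/2\le\lfloor\nu_k\rfloor-\Lambda\le2\Gamma_I/\theta_k.$$
Consequently,
$$\sqrt{N_I}\le2\sqrt{\nu_k}\le\frac{8\Gamma_I}{\theta_k\sqrt{\nu_k}}=256\Lambda^2\Gamma_I.$$
The windows are disjoint, so this group contributes at most $256\Lambda^2\Gamma$.

*Step 3: summing the scales.* There are at most $\Lambda$ scales, and each contributes at most $258\Lambda^2\Gamma$. Recall that $\epsilon\Gamma=\beta m/\Lambda^4$ and $\beta\sqrt m\ge\Lambda$. By (2) and (E4),
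$$S(z)\le1032\sqrt2\,\Lambda^{7/2}\epsilon\Gamma+\sqrt{2\Lambda m}\le\frac{1500\,\beta m}{\sqrt\Lambda}<\frac{\beta m}2.\qquad∎$$

### Proof of Theorem 5.1

Part 1 holds by the definition of $\mathcal F$. Since $\Gamma\ge\epsilon T$, we may assume $\sum_t\gamma_t\le\Gamma$ in both remaining parts.

Let $\mathcal H$ be the event that the true run respects the envelope through round $T$ and plays a good leaf by then. On $\mathcal H$, the two runs agree through the first choice of a good leaf, and no active site is exposed up to that round. Thus at most $Z$ sites are exposed up to that round. By Lemma 5.5, either $\mathcal E$ fails or $Z>\Lambda/\beta$. Lemmas 5.3 and 5.4 and Markov's inequality give
$$\mathbb P(\mathcal H)\le5T^4e^{-\Lambda}+2/\Lambda\le1/20.$$

By Lemma 5.2, some $f\in\mathcal F$ has $\mathbb P_f(\mathcal H)\le1/10$. In this environment, with probability at least $2/5$, the envelope holds and all $T$ arms played have gap at least $\epsilon$. This proves part 3.

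Let $\tau$ be the first round with $\Delta(\pi_\tau)>\gamma_\tau$, or $T+1$ if there is none. The event $\{t<\tau\}$ is determined before $a_t$ is drawn. Hence
$$\sum_{t\le T}\gamma_t\ge\mathbb E_f\sum_{t<\tau}\Delta(\pi_t)=\mathbb E_f\sum_{t<\tau}\Delta(a_t)\ge\tfrac25\epsilon T,$$
which is part 2. ∎

The proof is unchanged if we add arms whose means are fixed and at most $1/2$. Such arms lie in no cell, carry no information, and have gap at least $\epsilon$.

### Consequences

Write $\bar\gamma=\frac1T\sum_{t\le T}\gamma_t$.

**Corollary 5.6.** *In each case below there is a class with a $(U,T^{-2},\infty)$-bounded algorithm, such that the conclusion holds for every algorithm with a $\frac12$-envelope $\gamma$ on that class.*

*(a) Let $U(t)=dt^\alpha$, with $\alpha\in[1/2,1)$, $d\ge5\Lambda$ and $U(T)\le T/(3\Lambda^7)$. Then*
$$\bar\gamma\ge\frac{(U(T)/T)^{1/(2-\alpha)}}{25\Lambda^3}.$$

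*(b) Let $U(t)=d\sqrt t$, with $d\ge5\Lambda$, and let $16\Lambda^{12}d^2\le C\le(dT)^{2/3}$. The bounded algorithm has breadth at most $C$, and*
$$\bar\gamma\ge\frac{\sqrt d\,C^{1/4}}{25\Lambda^3\sqrt T}.$$

*(c) Let $U(t)=5\Lambda\sqrt t$ and $T^{-1/3}\le p\le1/(4\Lambda^7)$. If $\bar\gamma\le p$, then the worst-case expected regret at time $T$ is at least $\sqrt{T/p}\,/(5\Lambda^3)$.*

*Proof.* We apply Theorem 5.1 with $\epsilon=U(n)/(5n)$. In all three cases $\epsilon\ge\Lambda/\sqrt n$, and concavity of $U$ gives $4\epsilon\min(t,n)+\Lambda\sqrt t\le U(t)$. It remains to choose $m$ and $q$ so that $n\le T$ and $\epsilon T\le\Gamma$.

(a) Let $q$ be the least odd integer that is at least $\Lambda^6$, so that $\Gamma\ge n/(2\Lambda^7)$. Put $n_0=(\Lambda^7dT)^{1/(2-\alpha)}$. The assumption on $U(T)$ gives $q\le n_0\le T/2$. Choose $m$ with $n\in[n_0,2n_0]$. Then
$$\frac{n_0}{10\Lambda^7}\le\epsilon T\le\frac n{5\Lambda^7}\le\Gamma.$$
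The claim follows because $7/(2-\alpha)\ge4$.

(b) Choose $m\in(C/4,C/2]$. Let $q$ be the least odd integer that is at least $\Lambda^6dT/m^{3/2}$, so that $q\ge\Lambda^6$. Then $n\le4\Lambda^6dT/\sqrt C\le T$. The inequality $m^{3/2}q\ge\Lambda^6dT$ gives $\epsilon T\le\Gamma$. Finally, $\epsilon\ge\sqrt d\,C^{1/4}/(10\Lambda^3\sqrt T)$.

(c) Take $q$ as in (a) and $n\in[2\Lambda^7pT,4\Lambda^7pT]$. Then $\epsilon\le(pT)^{-1/2}\le p$ and $pT\le\Gamma$. Apply part 3. ∎

Parts (a) and (b) match the corresponding parts of Corollary 4.4. Up to logarithmic factors, the bound in (c) is $U(pT)/p$. This is the quantity that [PPA+20] pay for a base algorithm selected with probability $p$.

The classes above depend on $T$. They can be merged into one.

**Corollary 5.7.** *For every $\delta\in(0,1)$ there is a class of Bernoulli bandits with countably many arms on which some algorithm is $(U,\delta,\infty)$-bounded with $U(t)=O(\sqrt t\log(2t))$. On this class, every $\frac12$-envelope $(\gamma_t)_{t\ge1}$ of every algorithm satisfies*
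$$\sum_{t\le T}\gamma_t=\Omega\big(T^{2/3}/\log^3T\big)\quad\text{as }T\to\infty.$$

*Proof.* Fix a large $i_0$. For $i\ge i_0$, take the class $\mathcal F_i$ and the algorithm $\mathcal B_i$ of Corollary 5.6(a) with $T=2^i$, $\alpha=1/2$ and $d=5\Lambda$. Its parameter satisfies $\epsilon_i=O(i2^{-i/3})$.

Form the disjoint union of the arm sets, and add arms $e_0$ and $e_j$ for $j\ge i_0$. Extend each $f\in\mathcal F_i$ by giving mean $0$ to $e_i$ and mean $1/2$ to all other new arms. The lower bound at $T=2^i$ holds by the remark on added arms. It extends to other $T$ because the sum is monotone.

The bounded algorithm goes through $j=i_0,i_0+1,\dots$. It plays $e_0$ for $\lceil2^{j/2}\rceil$ rounds and then $e_j$ for $j$ rounds. If these last $j$ rewards are all zero, it switches permanently to $\mathcal B_j$.

In an environment from $\mathcal F_i$, a wrong switch has probability at most $2^{1-i_0}$. Otherwise the search lasts $\Theta(2^{i/2})$ rounds, during which $2\epsilon_it=O(\sqrt t)$. The plays of $e_i$ and the run of $\mathcal B_i$ add $O(i\sqrt t)$ regret, except with probability $4^{-i}$. Both occur after round $2^{i/2}$, when $i=O(\log t)$. Choose $i_0$ so that the total failure probability is at most $\delta$. ∎

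## 6 Applications

### Model selection with a guarantee in every round

Suppose there are $K$ actions per context and $M$ base algorithms. Suppose also that, with probability $1-\delta$, one of them has regret at most $d_\star\sqrt k$ after every number $k$ of its own rounds, where $d_\star\ge1$ is unknown.

By [PDG24, Theorem 3.1], the meta-algorithm D³RB then has regret $\widetilde O(d_\star M\sqrt t+d_\star^2\sqrt{Mt})$ for all $t$, with probability at least $1-2\delta$. Apply Algorithm 1 with $\rho_s=1$ to the whole meta-algorithm. Theorem 4.3 gives the $3\delta$-envelope
$$\gamma_t=\widetilde O\left(\frac{d_\star M+d_\star^2\sqrt M+\sqrt K}{\sqrt t}\right).$$
This covers every round, however badly the other base algorithms are misspecified.

### Rarely changing policies

An algorithm that changes its policy at most $B$ times has breadth at most $B+1$. If its regret is $\widetilde O(\sqrt t)$ for all $t\le T$ with probability $3/4$, Corollary 4.4(b) yields a $\frac12$-envelope with sum $\widetilde O((B+1)^{1/4}\sqrt T)$. On the class of Corollary 5.6(a) with $\alpha=1/2$ and $d=5\Lambda$, every such algorithm therefore needs $B=\widetilde\Omega(T^{2/3})$.

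## 7 Conclusion

Smoothing every second step preserves the rate of a bandit algorithm, but smoothing every step can cost a polynomial factor. For $\sqrt t$ regret, the best general rate moves from $t^{-1/2}$ to $t^{-1/3}$ as the breadth grows.

Our bounds are tight in the breadth, up to logarithmic factors and constants that we have not optimized. They do not determine the optimal dependence on the number of arms, since the hard classes have exponentially many. Whether the exponent $1/3$ can be improved for classes with polynomially many arms remains open.

## References

- [FMK+25] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML 2025. arXiv:2604.16087.
- [HLLZ26] S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
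- [JMR20] R. Jagerman, I. Markov, M. de Rijke. Safe exploration for optimizing contextual bandits. ACM TOIS, 2020. arXiv:2002.00467.
- [KNVM14] T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS 2014.
- [LLWY24] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS 2024. arXiv:2402.12711.
- [MS09] H. B. McMahan, M. Streeter. Tighter bounds for multi-armed bandits with expert advice. COLT 2009.
- [Neu15] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
- [PDG24] A. Pacchiano, C. Dann, C. Gentile. Data-driven online model selection with regret guarantees. AISTATS 2024. arXiv:2306.02869.
- [PPA+20] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS 2020. arXiv:2003.01704.
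- [TTG15] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML 2015.
- [VG95] E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.
- [XFB+23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

## A Omitted Proofs of Section 5

### Proof of Lemma 5.2

Draw $f$ from the prior and run the base algorithm.

**The final leaf is good.** Let $\varphi(p)=\mathbb P(\mathrm{Bin}(q,p)>q/2)$. For $|p-1/2|\le1/(4\sqrt q)$,
$$\varphi'(p)=q\binom{q-1}{(q-1)/2}\big(p(1-p)\big)^{(q-1)/2}\ge\frac q{\sqrt{2q}}\Big(1-\frac1{4q}\Big)^{(q-1)/2}\ge\frac{\sqrt q}2.$$
Condition on the sites, the earlier signs on the path, and the history when the algorithm arrives at a node $v$. The sign $\sigma_v$ is still uniform. The next term of the score therefore has conditional mean
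$$\varphi\big(\tfrac12-w(v)+\epsilon\big)-\varphi\big(\tfrac12-w(v)-\epsilon\big)\ge\epsilon\sqrt q=\beta.$$
By Azuma's inequality, the final leaf is good except with probability $e^{-\beta^2m/8}\le e^{-\Lambda^2/8}$.

**The traps cost little.** Fix $j\le k$ and consider the successive cells $c$ of order $j$ on the path. The status of $(c,k)$ is independent of everything observed before $c$ is entered, and of the earlier statuses. These statuses are therefore i.i.d. Bernoulli($\beta$). By Chernoff's bound, at most $2\beta i+\Lambda$ of the first $i$ are active. This holds for all $i,j,k$ simultaneously, except with probability $T^3e^{-\Lambda}$.

In the first $t\le n$ rounds, the algorithm visits $\lceil t/(2^jq)\rceil$ cells of order $j$. It spends at most $\min(t,2^jq)$ rounds in each. Thus
$$\sum_{i\le t}w(a_i)\le\sum_{0\le j\le k}\theta_k\big(4\beta t+\Lambda\sqrt{2^jqt}\big)\le\frac{\epsilon t}2+\Lambda\sqrt t.$$
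The gap of an inner node $v$ is at most $3\epsilon+w(v)$, and a good leaf has gap zero. Hence the regret is at most $U(t)$ for all $t$, except with probability
$$e^{-\Lambda^2/8}+T^3e^{-\Lambda}\le T^{-2}/2.$$
This probability is averaged over the prior. Markov's inequality completes the proof. ∎

### Proof of Lemma 5.3

Given $f$, the $\xi_i$ are martingale differences bounded by $4$. The $D_i$ are martingale differences for the filtration $(\mathcal G_i)$. To bound them, write the likelihood of the observed reward as $b+e\sigma_{a_i}$, where $e=\pm\epsilon$, and let $M=M_i(a_i)$. Bayes' rule gives
$$D_i=\frac{e(1-M^2)}{b+eM}.$$
The denominator is the predictive probability of the reward, which is at least $1/4$. Thus $|D_i|\le4\epsilon$.

**(E1).** Fix a round $u$, an order $j$ and a count $N$. Take the cell of order $j$ that contains $a_u$, if there is one. It is known before $r_u$ is drawn. Apply Azuma's inequality to its first $N$ plays from round $u$ onward. There are at most $T^3$ choices, and each fails with probability at most $e^{-\Lambda}$.

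**(E2).** For the same cell, the process
$$\exp\Big(\sum_{u<i\le u'}\big(\mathbf 1\{a_i\in c\}-2\pi_i(c)\big)\Big)$$
is a supermartingale in $u'$. Apply Markov's inequality to each of the at most $T^3$ choices of $(u,u',j)$.

**(E3).** Fix $u$, the length of $y$, its last letter, $h$ and $N$. Then $y$ is $\mathcal G_u$-measurable, so the coefficient of each $D_i$ with $i\ge u$ is $\mathcal G_i$-measurable. Apply Azuma's inequality to the first $N$ selected terms. There are at most $2T^4$ choices.

**(E4).** Given $\mathcal G_u$, the score $S(a_u)$ is a sum of $m$ independent variables in $[-1,1]$. Apply Hoeffding's inequality in each of the $T$ rounds.

The total failure probability is at most $(2T^3+2T^4+T)e^{-\Lambda}\le5T^4e^{-\Lambda}$. ∎
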